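\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\proof}{\noindent\textbf{Proof:\;\;}}
\newcommand{\qed}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Large distortion dimension reduction using adaptive random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{W_l\}_{l=1}^p$ be $k$-dimensional affine subspaces of $\R^n$ and let $m>k$. We study the least $D$, in the worst case over the subspaces, for which some linear map $H:\R^n\to\R^m$ satisfies
\[
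 |x-y|\le|Hx-Hy|\le D|x-y|\qquad(x,y\in W_l,\ 1\le l\le p).
\]
Put $d=m-k+1$. For fixed $k$ and $m$ we show that it is of order $p^{1/d}(\ln p)^{1/2-1/d}$, up to a power of $\ln\ln p$. This is smaller than the distortion of any random matrix chosen independently of the subspaces. For $k=1$ and every $m\ge2$, and in a wide range of the other parameters, we find the least distortion up to universal constants.
\end{abstract}

\section{Introduction}

Johnson and Lindenstrauss \cite{jl} showed that a random projection reduces the dimension of a finite Euclidean set while almost preserving its distances, and Gordon \cite{gordon} proved a version for arbitrary sets. A unified treatment for subgaussian matrices, which covers unions of subspaces, is in Dirksen \cite{dirksen}. For finite sets and small distortion the optimal dimension is now known, by the lower bounds of Larsen and Nelson \cite{ln1,ln2} and Alon and Klartag \cite{ak} and the upper bound of Jain \cite{jain}.

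Large distortion on unions of subspaces was studied by Dmitriyuk and Gordon \cite{dg1,dg2}. The main result of \cite{dg2} is the following.

\begin{theorem}\label{old}
Let the rows of the $m\times n$ matrix $\Gamma$ be i.i.d., centered and isotropic, and suppose that their one-dimensional marginals have $\psi_2$ norm at most $\beta$ and density at most $\alpha/2$. If $D\ge c(\alpha,\beta)$ and
\[
 m\ge5\Big(k+\frac{\ln p}{\ln D}\Big),
\]
then, with probability at least $1-2D^{-m/5}$, a multiple of $\Gamma$ has distortion at most $D$ on $p$ given affine subspaces of dimension at most $k$.
\end{theorem}

This dimension is optimal up to a constant factor \cite{dg1}. However, a constant factor in $m$ corresponds to a power of $D$, so the order of the distortion in a given dimension is left open. Denote by $\D(p,k,m)$ the least distortion which linear maps into $\R^m$ can guarantee on $p$ subspaces of dimension at most $k$, and put
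\[
 d=m-k+1,\qquad \Lambda=3+\frac{\ln p}{m}.
\]
For $m>5k$, Theorem \ref{old} gives $\D(p,k,m)\le\max\{C,p^{5/(m-5k)}\}$. The best estimates which we can extract from the literature are
\begin{equation}\label{known}
 c\,p^{1/d}\le\D(p,k,m)\le C\,\frac md\,p^{1/d}\Lambda^{1/2}.
\end{equation}
The lower one comes from a net in the sphere $S^d$. The upper one is attained by a Gaussian matrix. For $k=1$ it goes back to Matou\v{s}ek \cite{matousek}, and in general it follows from an estimate of Chen and Dongarra \cite{cd}.

We show that in general neither side of \eqref{known} has the right order. For $m\ge2k$, which includes the range of Theorem \ref{old}, our main result (Theorem \ref{main}) gives
\begin{equation}\label{new}
 c\,p^{1/d}\Lambda^{\frac12-\frac1d}\le\D(p,k,m)\le C\,p^{1/d}\Lambda^{\frac12-\frac1d}(\ln\Lambda)^{\frac{k+1}{d}}
\end{equation}
with universal constants. The same holds for all $m>k$ with $C^{m/d}$ in place of $C$. The last factor is not needed if $k=1$, if $d=2$, or if $d\ge\ln\Lambda$. We have not been able to remove it in the remaining cases. We also show that the Gaussian bound in \eqref{known}, including the factor $m/d$, is optimal among all linear maps once $d\ge\ln(m\Lambda)$ and $p\ge m^3$.

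No random matrix which is independent of the subspaces improves on the Gaussian bound (Remark \ref{oblivious}). We therefore construct the map by a random walk, which moves whenever some vector has too short an image. Repairing one violated constraint at a time is the idea of Moser and Tardos \cite{mt}. Adaptive Gaussian walks were used in discrepancy theory by Lovett and Meka \cite{lm}, and for small distortion by Jain \cite{jain}. We control the walk by a trace exponential, as in Ahlswede and Winter \cite{aw}, and our choice of directions was suggested by Nazarov's solution of the coefficient problem \cite{nazarov}. The case $k=1$, $m=2$ of the upper bound is Ball's complex plank theorem \cite{ball}.

As an example, take $p$ lines and the target $\R^4$. The bounds \eqref{known} place the least distortion between $p^{1/4}$ and $p^{1/4}\sqrt{\ln p}$, and its true order is $(p\ln p)^{1/4}$. For $p$ planes and the target $\R^{11}$, Theorem \ref{old} gives distortion $p^5$, and the true order is $p^{1/10}(\ln p)^{2/5+o(1)}$.

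\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms, and $s_1\ge s_2\ge\cdots$ for singular values. The letters $c,C,C_0,C_1,\ldots$ denote positive universal constants. Those without an index may change from line to line.

\begin{definition}
For $1\le k\le m$ and $p\ge1$, let $\D(p,k,m)$ be the infimum of the numbers $D$ with the following property. For every $n$ and all affine subspaces $W_1,\ldots,W_p$ of $\R^n$ of dimension at most $k$ there is a linear map $H:\R^n\to\R^m$ such that
\begin{equation}\label{dist}
 |x-y|\le|Hx-Hy|\le D|x-y|\qquad(x,y\in W_l,\ 1\le l\le p).
\end{equation}
\end{definition}

Since \eqref{dist} involves only differences, we may take the $W_l$ to be linear subspaces. For upper bounds we may enlarge them, and $n$ if necessary, so that $\dim W_l=k$. Put
\[
 \|A\|_*=\max_{l}\|A|_{W_l}\|.
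\]
This is a seminorm, and $\|A\|_*\le\|A\|_{HS}$.

Throughout, $g\in\R^m$ and the $m\times n$ matrix $G$ have independent $N(0,1/m)$ entries. The following facts are standard. Proofs and references are given in the appendix.

\begin{proposition}\label{gauss}
Let $1\le k\le m$ and let $X$ be an $m\times k$ matrix with independent $N(0,1)$ entries.\\
1. $Pr(|g|\le u)\le(\sqrt e\,u)^m$ for $u>0$.\\
2. $\E\|G\|_*^2\le C\Lambda$.\\
3. $Pr\big(s_k(X)\le ud/\sqrt m\big)\le(eu)^d$ for $u>0$.\\
4. There is $C_0\ge1$ such that $Pr\big(s_k(X)\le C_0ud/\sqrt m\big)\ge u^d/2$ for $0<u\le1$.
\end{proposition}

Parts 2 and 3, with $u=(3p)^{-1/d}/e$, give the upper bound in \eqref{known}.

All nets are subsets of the sets which they approximate. Every subset of the unit ball of an $N$-dimensional normed space has an $\varepsilon$-net with at most $(1+2/\varepsilon)^N$ points. On the boundary of a convex body we need the exponent to be smaller by one.

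\begin{lemma}\label{net}
Let $B$ be the unit ball of a $k$-dimensional Euclidean space, let $K$ be a symmetric convex body with $RB\subset K\subset4RB$, and let $0<t\le R$. Every subset of $\partial K$ has a $t$-net with at most $24^k(R/t)^{k-1}$ points.
\end{lemma}
\proof Take a maximal $t$-separated subset and put $\varepsilon=t/(2R)$. The open balls of radius $t/2$ about its points are disjoint and lie in $(1+\varepsilon)K\setminus(1-\varepsilon)K$. This shell has volume at most $2k\varepsilon(3/2)^{k-1}(4R)^k\operatorname{vol}(B)$. So the number of points is at most $k\,12^k(R/t)^{k-1}$. \qed

The next lemma will bound the time which a walk spends near the origin. For $0<r\le1$, $a\in\R^m$ and $\theta\ge0$ define
\[
 q_s(a)=s^{-m/2}e^{-m|a|^2/(2s)},\qquad
 \varphi(a,\theta)=e^{\theta}\int_{r^2}^1e^sq_s(a)\,ds .
\]

\begin{lemma}\label{potential}
Let $h\ge0$ and put $\varphi'=\E\varphi(a+\sqrt h\,g,\theta+h)$.\\
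1. If $h>0$ then $\varphi'\le e^{\theta+h+1}h^{-m/2}$.\\
2. $\varphi'-\varphi(a,\theta)\le e\,(e^{\theta+h}-e^\theta)-(3r)^{-m}he^\theta\,\mathbf 1_{\{|a|\le r,\ h\le r^2\}}$.
\end{lemma}
\proof Up to a factor independent of $s$, the function $q_s$ is the density of $\sqrt s\,g$. Hence $\E q_s(a+\sqrt h\,g)=q_{s+h}(a)$. This is at most $h^{-m/2}$, which proves part 1. It also gives
\[
 \varphi'-\varphi(a,\theta)=e^\theta\int_1^{1+h}e^sq_s(a)\,ds-e^\theta\int_{r^2}^{r^2+h}e^sq_s(a)\,ds .
\]
In the first integral $q_s\le1$. In the second, if $|a|\le r$ and $h\le r^2$, then $q_s(a)\ge(2er^2)^{-m/2}\ge(3r)^{-m}$. \qed

\section{Large distortion embeddings using adaptive random walks}

We first choose a starting point $A_0$ for the walk. The vectors of the $W_l$ on which $A_0$ is small should not accumulate near any one direction. The choice is in the spirit of Forster's radial isotropic position \cite{forster}. Since $A_0$ has only $m$ rows, we use a second order condition.

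\begin{proposition}\label{start}
Let $m\ge k+2$, let $W_1,\ldots,W_p$ be $k$-dimensional subspaces of $\R^n$ and let $R>0$. There is an $m\times n$ matrix $A_0$ with $\|A_0\|_{HS}^2\le\Lambda$ such that the quantities
\[
 \rho_l(v)=\max_{0\ne y\in W_l}\frac{\langle y,v\rangle^2}{R^2|y|^2+|A_0y|^2}
\]
satisfy $\sum_{l=1}^p\rho_l(v)\le\frac{pkm}{\Lambda}|v|^2$ for every $v\in\R^n$.
\end{proposition}
\proof Let $V_l:\R^k\to\R^n$ be a linear isometry onto $W_l$ and put $\mu=pk/\Lambda$. The continuous function
\[
 F(A)=\sum_l\ln\det(R^2I+V_l^TA^TAV_l)-\mu\|A\|_{HS}^2
\]
tends to $-\infty$ at infinity. Let $A_0$ be a maximizer, and put $M_l=A_0V_l$ and $S_l=R^2I+M_l^TM_l$. Differentiating $F(sA_0)$ at $s=1$ gives
\[
 \mu\|A_0\|_{HS}^2=\sum_l\tr(M_lS_l^{-1}M_l^T)\le pk ,
\]
which is the first claim.

Fix $v$ and put $u_l=V_l^Tv$ and $w_l=M_lS_l^{-1}u_l$. Then $\rho_l(v)=\langle S_l^{-1}u_l,u_l\rangle$ and $|w_l|^2\le\rho_l(v)$. Replacing $A_0$ by $A_0+zv^T$, where $z\in\R^m$, adds $M_l^Tzu_l^T+u_lz^TM_l+|z|^2u_lu_l^T$ to $S_l$. By the determinant formula for a rank two update, $\det S_l$ is multiplied by
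\[
 (1+\langle z,w_l\rangle)^2+\rho_l(v)\big(|z|^2-\langle M_lS_l^{-1}M_l^Tz,z\rangle\big).
\]
The second order Taylor term at $z=0$ of the logarithm of this expression is a quadratic form with trace
\[
 \rho_l(v)\big(m-\tr(M_lS_l^{-1}M_l^T)\big)-|w_l|^2\ge(m-k-1)\rho_l(v)\ge\rho_l(v).
\]
The corresponding trace for $\mu\|A_0+zv^T\|_{HS}^2$ is $\mu m|v|^2$. Since $z=0$ is a maximum, $\sum_l\rho_l(v)\le\mu m|v|^2$. \qed

When $m=k+1$ no walk is needed. For $k=1$ the next proposition holds with the sharp bound $\sqrt p$ by Ball's theorem \cite{ball}. Maximizing a product is a familiar device in plank problems; see \cite{om,zhao}.

\begin{proposition}\label{two}
Let $m=k+1$ and let $W_1,\ldots,W_p$ be $k$-dimensional subspaces of $\R^n$. There is a linear map $H:\R^n\to\R^m$ with $\|H\|\le\sqrt{emp}$ and $|Hy|\ge|y|$ for all $y\in\bigcup_lW_l$.
\end{proposition}
\proof Let $\Delta_l(A)$ be the product of the $k$ singular values of $A|_{W_l}$. The function
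\[
 F(A)=\sum_l\ln\Delta_l(A)-\tfrac12\|A\|_{HS}^2
\]
is upper semicontinuous, is finite for generic $A$, and tends to $-\infty$ at infinity. Let $A$ be a maximizer. For a unit vector $\xi\in\R^m$, differentiating $F((I+s\xi\xi^T)A)$ at $s=0$ gives $|A^T\xi|^2=\sum_l|P_l\xi|^2$, where $P_l$ is the orthogonal projection onto $AW_l$. Thus $\|A\|\le\sqrt p$.

Let $y$ be a unit vector in one of the subspaces, say $W_1$. In each $W_l$ choose a $(k-1)$-dimensional subspace $Y_l$ orthogonal to $y$, and a unit vector $y_l$ orthogonal to $Y_l$, with $y_1=y$. Let $Q_l$ be the orthogonal projection onto the plane $(AY_l)^\perp$. The maps $A$ and $A+gy^T$ agree on $Y_l$, so
\[
 \frac{\Delta_l(A+gy^T)}{\Delta_l(A)}=\frac{|Q_lAy_l+\langle y,y_l\rangle Q_lg|}{|Q_lAy_l|}.
\]
If $\zeta$ is a standard Gaussian vector in the plane, then $\E\ln|\zeta|=\frac12(\ln2-\gamma)>0$, where $\gamma$ is Euler's constant. Averaging the logarithm over circles gives
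\[
 \E\ln|w+s\zeta|=\E\ln\max\{|w|,|s\zeta|\}\ge\max\{\ln|w|,\ln|s|\}.
\]
We use the first of these two lower bounds for $l>1$ and the second for $l=1$, and obtain
\[
 0\ge\E F(A+gy^T)-F(A)\ge\ln\frac{m^{-1/2}}{|Q_1Ay|}-\frac12 .
\]
Hence $|Ay|\ge(em)^{-1/2}$, and we take $H=\sqrt{em}\,A$. \qed

We can now state the main theorem.

\begin{theorem}\label{main}
There are universal constants $c,C>0$ such that the following holds. Let $1\le k<m$ and $p\ge1$, and put $d=m-k+1$ and $\Lambda=3+\frac{\ln p}{m}$.\\
1. We have
\[
 c\,p^{1/d}\Lambda^{\frac12-\frac1d}\le\D(p,k,m)\le C^{m/d}\,p^{1/d}\Lambda^{\frac12-\frac1d}(\ln\Lambda)^{\frac{k+1}{d}}.
\]
2. If $k=1$, or $d=2$, or $d\ge\ln\Lambda$, then
\[
 \D(p,k,m)\le C^{m/d}\,p^{1/d}\Lambda^{\frac12-\frac1d}.
\]
3. If $p\ge m^3$ and $d\ge\ln(m\Lambda)$, then
\[
 c\,\frac md\,p^{1/d}\Lambda^{1/2}\le\D(p,k,m)\le C\,\frac md\,p^{1/d}\Lambda^{1/2}.
\]
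\end{theorem}

\proof The lower bounds follow from Propositions \ref{lower1} and \ref{lower2} below. The upper bound in part 3 is \eqref{known}. The case $d\ge\ln\Lambda$ of part 2 also follows from \eqref{known}, because then $\Lambda^{1/d}\le e$. The case $d=2$ is Proposition \ref{two}.

Next let $k=1$ and $m\ge3$. Let $x_l$ be a unit vector spanning $W_l$ and put $t=e^{-1/2}(\Lambda/p)^{1/m}$. Let $G'$ be an $(m-2)\times n$ matrix with independent $N(0,\frac1{m-2})$ entries, and let $p'$ be the number of indices with $|G'x_l|<t$. By Proposition \ref{gauss},
\[
 \E p'\le p(\sqrt e\,t)^{m-2}=\frac{\Lambda}{et^2},\qquad \E\|G'\|_*^2\le C\Lambda .
\]
Fix a realization with $p'\le3\Lambda/(et^2)$ and $\|G'\|_*\le C\sqrt\Lambda$. Proposition \ref{two} provides $B:\R^n\to\R^2$ with $|Bx_l|\ge t$ for these $p'$ indices and $\|B\|\le t\sqrt{2ep'}\le\sqrt{6\Lambda}$. The map $x\mapsto t^{-1}(G'x,Bx)$ satisfies \eqref{dist} with $D=C\sqrt\Lambda/t$. This proves part 2.

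It remains to prove the upper bound in part 1 for $d\ge3$. The difficulty is that the mesh of a net in $W_l$ must be inversely proportional to the norm of the map on $W_l$, and this norm may be as large as $\sqrt\Lambda$. We shall use a fine net only for the few subspaces on which the walk travels far. Put
\[
 R=14\ln\Lambda,\qquad J=\lceil C_1\Lambda\rceil,\qquad L=C_2\sqrt\Lambda,
\]
\[
 t=\Big(\frac{\Lambda}{C_3^{\,m}\,p\,R^{k+1}}\Big)^{1/d},\qquad r=4t,\qquad \delta=\min\Big\{r,\frac1{1+\Lambda}\Big\}.
\]
The constants $C_1,C_2\ge1$ are fixed in step 3, and $C_3\ge12$ is fixed afterwards, in step 5. Since $\Lambda\le3p$, we have $r\le1$. We shall find a matrix $A$ with
\begin{equation}\label{goal}
 t\le|Ay|\le L\qquad\text{for all unit vectors }y\in\textstyle\bigcup_lW_l .
\end{equation}
This suffices, since $L/t$ is at most the asserted upper bound.

\medskip
\noindent\textbf{1. The test vectors}\\
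Take $A_0$ from Proposition \ref{start} and put
\[
 \|y\|_0=(R^2|y|^2+|A_0y|^2)^{1/2},\qquad K_l=\{y\in W_l:|y|\le1,\ |A_0y|\le3R\}.
\]
In the Euclidean space $(W_l,\|\cdot\|_0)$, the body $K_l$ lies between the balls of radii $R$ and $\sqrt{10}R$. By Lemma \ref{net}, the set $K_l\cap S^{n-1}$ has a $t$-net $N_l$ for the norm $\|\cdot\|_0$, and $W_l\cap S^{n-1}$ has a $(t/L)$-net $N_l'$ for the norm $|\cdot|$, with
\begin{equation}\label{sizes}
 \#N_l\le N:=24^k(R/t)^{k-1},\qquad \#N_l'\le24^k(L/t)^{k-1}.
\end{equation}
We call the elements of these nets \emph{test vectors}. A vector which occurs in several nets is counted separately in each, and we order all the test vectors once and for all. For $y\in N_l$ we have $\langle y,v\rangle^2\le10R^2\rho_l(v)$. Hence, in the positive semidefinite order,
\begin{equation}\label{spread}
 \sum_l\sum_{y\in N_l}yy^T\preceq\frac{10R^2Npkm}{\Lambda}\,I .
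\end{equation}

\medskip
\noindent\textbf{2. The walk}\\
The state consists of an $m\times n$ matrix $A$, a positive semidefinite $n\times n$ matrix $T$ and a number $\tau$. Initially $(A,T,\tau)=(A_0,0,0)$. Put $\Psi(T)=\tr(e^T-I)$. There are two kinds of moves, and each move uses a new independent copy of $G$ or $g$.
\begin{itemize}
\item A \emph{refresh of size $h$} adds $\sqrt h\,G$ to $A$ and $h$ to $\tau$.
\item A \emph{repair at the unit vector $y$} adds $gv^T$ to $A$ and $vv^T$ to $T$, where
\[
 v=\delta\,\frac{e^{-T}y}{\langle e^{-T}y,y\rangle}.
\]
\end{itemize}
The vectors of the nets $N_l$ are \emph{active} from the start. Those of $N_l'$ become active when the index $l$ is \emph{marked}, and marks are never removed. We begin with a refresh of size $1$ and call the resulting matrix $A^{(0)}$. For $j=1,\ldots,J$, round $j$ consists of the following.
\begin{itemize}
\item[(a)] Mark every $l$ with $\|(A^{(j-1)}-A_0)|_{W_l}\|>R$.
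\item[(b)] Make a refresh of size $1/J$.
\item[(c)] As long as $\Psi(T)\le\Lambda$ and some active test vector $y$ has $|Ay|<r$, make a repair at the first such $y$.
\end{itemize}
The matrix at the end of round $j$ is denoted by $A^{(j)}$.

Before a repair we have $I\preceq e^T\preceq(1+\Lambda)I$. So $|v|\le1$, and therefore $e^{vv^T}\preceq I+2vv^T$. The Golden--Thompson inequality states that $\tr e^{S+T}\le\tr(e^Se^T)$ for symmetric matrices $S,T$ \cite[Section IX.3]{bhatia}. Together with Jensen's inequality it gives
\begin{equation}\label{cost}
 \Psi(T+vv^T)-\Psi(T)\le2\langle e^Tv,v\rangle=\frac{2\delta^2}{\langle e^{-T}y,y\rangle}\le2\delta^2e^{\langle Ty,y\rangle}.
\end{equation}
The right side is at most $2\delta^2(1+\Lambda)\le1$. Consequently, at all times,
\begin{equation}\label{always}
 \tr T\le\Psi(T)\le2\Lambda,\qquad\|e^T\|\le3\Lambda,\qquad\tau\le2 .
\end{equation}
Each repair increases $\tr T$ by $|v|^2\ge\langle v,y\rangle^2=\delta^2$. So the number of moves has a deterministic bound, and all the stopping times below are bounded.

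For a unit vector $y$ define its \emph{clock} by $\theta_y=\tau+\langle Ty,y\rangle$. By \eqref{always}, $\theta_y\le2+\ln(3\Lambda)\le4\ln\Lambda$. In any move, the increment $h$ of $\theta_y$ is determined by the past, and conditionally on the past the increment of $Ay$ is distributed as $\sqrt h\,g$. In a repair at $y$ itself, $h=\delta^2\le r^2$.

\medskip
\noindent\textbf{3. There is a round in which the matrix moves little}\\
Let $E_j$ be the sum of the increments $gv^T$ in round $j$. These increments are martingale differences, and the conditional mean of $\|gv^T\|_{HS}^2$ is $|v|^2$. Thus, by \eqref{always}, for every $j\le J$,
\[
 \E\Big\|\sum_{i\le j}E_i\Big\|_{HS}^2=\sum_{i\le j}\E\|E_i\|_{HS}^2\le2\Lambda .
\]
Fix a nonrandom index $j$ with $\E\|E_j\|_{HS}^2\le2\Lambda/J$. The sum of the refreshes up to the end of round $j$ is distributed as $\sqrt{1+j/J}\,G$. Proposition \ref{gauss} part 2 and the bound $\|A_0\|_{HS}^2\le\Lambda$ now give
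\[
 \E\|A^{(j)}-A^{(j-1)}\|_*^2\le C\Lambda/J,\qquad\E\|A^{(j)}\|_*^2\le C\Lambda ,
\]
where $C$ does not depend on $C_1,C_2,C_3$. By Markov's inequality we can fix $C_1$ and $C_2$ so that
\begin{equation}\label{quiet}
 Pr\big(\|A^{(j)}-A^{(j-1)}\|_*\le1\ \text{ and }\ \|A^{(j)}\|_*\le L\big)\ge\tfrac34 .
\end{equation}

\medskip
\noindent\textbf{4. Marks are rare}\\
For unit vectors $y\in\R^n$ and $\xi\in\R^m$, and for $s>0$, the process
\[
 \exp\Big(s\langle(A-A_0)y,\xi\rangle-\frac{s^2\theta_y}{2m}\Big)
\]
is a positive martingale which starts at $1$. Apply the maximal inequality with $s=mR/(8\ln\Lambda)$ and use $\theta_y\le4\ln\Lambda$. The probability that $\langle(A-A_0)y,\xi\rangle$ ever reaches $R/2$ is then at most
\[
 \exp\Big(-\frac{mR^2}{32\ln\Lambda}\Big)\le\Lambda^{-6m}.
\]
The norm of an operator $M:W_l\to\R^m$ is at most twice the maximum of $\langle My,\xi\rangle$ over $\frac14$-nets of the two unit spheres. Since $\Lambda\ge3$,
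\begin{equation}\label{rare}
 Pr(l\text{ is ever marked})\le9^{k+m}\Lambda^{-6m}\le\Lambda^{-2m}.
\end{equation}

\medskip
\noindent\textbf{5. The expected cost of the repairs}\\
Let $T_*$ be the final value of $T$. For a test vector $y$, let $Z_y$ be the sum of $\delta^2e^{\theta_y}$ over the repairs at $y$, where the clock is read just before each repair. By \eqref{cost},
\begin{equation}\label{total}
 \Psi(T_*)\le2\sum_yZ_y .
\end{equation}
Let $\Omega_y$ be the event that $y$ is ever active. On this event, let $\sigma$ be the moment just after the first refresh at which $y$ is active. The size of that refresh is $h_y=1$ if $y\in N_l$, and $h_y=1/J$ if $y\in N_l'$. There is no repair at $y$ before $\sigma$.

The final value of $e^{\theta_y}$ is at most $e^2\langle e^{T_*}y,y\rangle$, by Jensen's inequality. The activation of $y$ is decided before the refresh is sampled. Hence, by Lemma \ref{potential} part 1, the value $\varphi_\sigma$ of $\varphi(Ay,\theta_y)$ at time $\sigma$ satisfies
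\[
 \E\,\mathbf 1_{\Omega_y}\varphi_\sigma\le e^3h_y^{-m/2}\,\E\,\mathbf 1_{\Omega_y}\langle e^{T_*}y,y\rangle .
\]
Apply Lemma \ref{potential} part 2 to each move after $\sigma$, keep the negative term only for the repairs at $y$, and sum. The positive terms telescope, and $\varphi\ge0$ at the end. Therefore
\begin{align}
 (3r)^{-m}\,\E Z_y&\le\E\,\mathbf 1_{\Omega_y}\big(\varphi_\sigma+e^3\langle e^{T_*}y,y\rangle\big)\nonumber\\
 &\le2e^3h_y^{-m/2}\,\E\,\mathbf 1_{\Omega_y}\langle e^{T_*}y,y\rangle .\label{single}
\end{align}
We sum this over the test vectors. For the nets $N_l$, write $e^{T_*}=I+(e^{T_*}-I)$ and use \eqref{spread} and \eqref{always}:
\[
 \sum_l\sum_{y\in N_l}\langle e^{T_*}y,y\rangle\le Np+\frac{10R^2Npkm}{\Lambda}\Psi(T_*)\le21R^2Npkm\le C^mpR^{k+1}t^{1-k}.
\]
For the nets $N_l'$, use \eqref{sizes}, \eqref{always} and \eqref{rare}:
\[
 \sum_l\sum_{y\in N_l'}J^{m/2}\,\E\,\mathbf 1_{\Omega_y}\langle e^{T_*}y,y\rangle
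 \le p\,24^k\Big(\frac Lt\Big)^{k-1}J^{m/2}\,3\Lambda^{1-2m}\le C^mp\,t^{1-k}.
\]
Since $3r=12t$, it follows from \eqref{total} and \eqref{single} that
\[
 \E\Psi(T_*)\le C^mpR^{k+1}t^{d}=(C/C_3)^m\Lambda ,
\]
where $C$ does not depend on $C_3$. We fix $C_3\ge\max\{12,4C\}$ and obtain
\begin{equation}\label{budget}
 Pr\big(\Psi(T_*)\le\Lambda\big)\ge\tfrac34 .
\end{equation}

\medskip
\noindent\textbf{6. The proof of \eqref{goal}}\\
Take an outcome for which the events in \eqref{quiet} and \eqref{budget} both hold, and let $A=A^{(j)}$. The upper bound in \eqref{goal} holds by \eqref{quiet}. Since $\Psi(T)$ never decreases, it was at most $\Lambda$ at the end of round $j$. So $|Ay'|\ge4t$ for every test vector $y'$ which was active in that round. Let $y\in W_l$ be a unit vector.

\textbf{Case 1:} The index $l$ was marked in one of the rounds $1,\ldots,j$. Choose $y'\in N_l'$ with $|y-y'|\le t/L$. Then $|Ay|\ge4t-t\ge t$.

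\textbf{Case 2:} It was not. Then $\|(A-A_0)|_{W_l}\|\le R+1\le2R$. If $|A_0y|>3R$, then $|Ay|\ge R\ge t$. Otherwise there is $y'\in N_l$ with $\|y-y'\|_0\le t$, and
\[
 |A(y-y')|\le|A_0(y-y')|+2R|y-y'|\le3t .
\]
Again $|Ay|\ge t$. This proves \eqref{goal}. \qed

\begin{remark}\label{oblivious}
The dependence of the map on the subspaces is necessary. Let $p\ge8$ and let $n$ be large in terms of $p$ and $m$. For every random $m\times n$ matrix there are $p$ subspaces of dimension $k$ on which, with probability at least $3/4$, its distortion is at least $c\frac mdp^{1/d}\Lambda^{1/2}$.
\end{remark}
\proof If $k+\ln p<m/2$, the claimed bound is of constant order, so assume the contrary. By Fubini's theorem it is enough to treat a fixed $H\ne0$ and random subspaces. Let $W_l=X_l\R^k$, where the $X_l$ are independent standard Gaussian $n\times k$ matrices. With probability at least $0.9$, all their singular values lie in $[\sqrt n/2,2\sqrt n]$.

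Write $H=BU$, where $U$ has $m$ orthonormal rows and $\|B\|=\|H\|$. Proposition \ref{gauss} part 4, with $u^d=8/p$, gives $\min_ls_k(HX_l)\le C\|H\|p^{-1/d}d/\sqrt m$ with probability at least $1-e^{-4}$. If $w$ is a top right singular vector of $H$, then
\[
 \max_l\|HX_l\|\ge\|H\|\max_l|X_l^Tw|\ge c\|H\|\sqrt{k+\ln p}
\]
with probability at least $0.9$. Finally, $k+\ln p\ge m\Lambda/7$. \qed

We turn to the lower bounds in Theorem \ref{main}. The first uses random rounding to a lattice, which makes the error depend on a Hilbert--Schmidt norm; see Livshyts \cite{livshyts} for this use of rounding.

\begin{proposition}\label{lower1}
For $1\le k<m$ we have $\D(p,k,m)\ge c\,p^{1/d}\Lambda^{\frac12-\frac1d}$.
\end{proposition}
\proof We first show that $\D(p,k,m)\ge\D(p,1,d)$. Given unit vectors $x_l\in\R^n$, let $W_l=\R^{k-1}\oplus\R x_l\subset\R^{k-1}\oplus\R^n$, and let $H$ satisfy \eqref{dist}. The orthogonal projection $Q$ onto $(H\R^{k-1})^\perp$ has rank $d$, and
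\[
 |QHx_l|=\min_{w\in\R^{k-1}}|H(w+x_l)|\in[1,D].
\]
This proves the claim, so it suffices to consider lines and the target $\R^d$.

We may assume that $\ln p\ge C_4d$ for a large constant $C_4$, since otherwise the assertion follows from $\D\ge1$. For $0<\delta\le\frac12$, let $Y$ be the set of points of the lattice $\frac{\delta}{\sqrt{d+1}}\mathbb Z^{d+1}$ at distance at most $\delta$ from $S^d$. The cubes of side $\delta/\sqrt{d+1}$ centered at these points have disjoint interiors and lie within distance $3\delta/2$ of $S^d$. The unit ball of $\R^{d+1}$ has volume at most $(2\pi e/(d+1))^{(d+1)/2}$. Comparing volumes gives
\[
 \#Y\le3(d+1)2^d(2\pi e)^{(d+1)/2}\delta^{-d}\le(C_5/\delta)^d .
\]
Put
\[
 b=\Big\lfloor\frac{\ln p}{2(d+1)\ln5}\Big\rfloor,\qquad n=b(d+1),\qquad\delta=C_5\Big(\frac{2b}{p}\Big)^{1/d}.
\]
If $C_4$ is large, then $b\ge c\Lambda$, $2b\le\sqrt p$ and $\delta\le C_5p^{-1/(2d)}\le\frac12$. Split $\R^n$ into $b$ coordinate blocks of dimension $d+1$. Take the lines through a copy of $Y$ in each block, together with the lines through a $\frac12$-net of $S^{n-1}$. There are at most $p/2+5^n\le p/2+\sqrt p\le p$ lines.

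Let $H:\R^n\to\R^d$ satisfy \eqref{dist} on these lines. The net gives $\|H\|\le2D$, so $\|H\|_{HS}^2\le4dD^2$. Hence the restriction $H'$ of $H$ to some block has $\|H'\|_{HS}^2\le4dD^2/b$. The block has dimension $d+1$, so it contains a unit vector $v$ with $H'v=0$. Round the coordinates of $v$ independently to neighbouring multiples of $\delta/\sqrt{d+1}$, preserving their means. The resulting vector $x$ belongs to $Y$, and each of its coordinates has variance at most $\delta^2/(4(d+1))$. Since $|H'x|\ge|x|\ge\frac12$,
\[
 \frac14\le\E|H'(x-v)|^2\le\frac{\delta^2}{4(d+1)}\|H'\|_{HS}^2\le\frac{\delta^2D^2}{b}.
\]
Thus $D\ge\sqrt b/(2\delta)\ge c\,p^{1/d}b^{\frac12-\frac1d}$. \qed

The second lower bound captures the factor $m/d$. It combines random subspaces with a union bound over a net of matrices, as Larsen and Nelson \cite{ln1} did for vectors and small distortion. When $d\ge\ln(m\Lambda)$ we have $(m\Lambda)^{3/d}\le e^3$, so it completes the proof of Theorem \ref{main}.

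\begin{proposition}\label{lower2}
If $1\le k<m$ and $p\ge m^3$, then
\[
 \D(p,k,m)\ge c\,\frac md\,\Lambda^{1/2}\Big(\frac{p}{(m\Lambda)^3}\Big)^{1/d}.
\]
\end{proposition}
\proof If $m\ge2k$, then $m/d\le2$ and Proposition \ref{lower1} applies. If $p$ is bounded, then so is $m$, and the claim is trivial. So assume that $m<2k$ and that $p$ is large. Put $n'=\lfloor\ln p/(2\ln5)\rfloor$ and $n=4k+n'$. Then $n\ge2m$ and $cm\Lambda\le n\le Cm\Lambda$. Put
\[
 p'=\lfloor p/2\rfloor,\qquad u=\Big(\frac{5mn\ln(pn)}{p'}\Big)^{1/d},\qquad\varepsilon=\frac{5C_0ud}{\sqrt{mn}}.
\]
Since $m\le p^{1/3}$ and $p$ is large, we have $1/p\le u\le1$ and $u^d\le C(m\Lambda)^3/p$. In particular $1+2/\varepsilon\le pn$.

Let $U$ be an $m\times n$ matrix with orthonormal rows, and let $X$ be a standard Gaussian $n\times k$ matrix. Choose a unit vector $\xi$, depending only on $UX$, with $|UX\xi|=s_k(UX)$. Conditionally on $UX$, the projection of $X\xi$ onto $\ker U$ is a standard Gaussian vector in dimension $n-m\ge n/2$. By Proposition \ref{gauss} part 1, its norm is at least $\sqrt n/5$ with probability at least $\frac12$. Together with part 4, this shows that with probability at least $u^d/4$ the subspace $X\R^k$ contains a unit vector $y$ with $|Uy|\le\varepsilon$.

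The matrices $U$ have an $\varepsilon$-net in the operator norm with at most $(pn)^{mn}$ elements, and $(pn)^{mn}\exp(-p'u^d/4)<1$. Taking $p'$ independent copies of $X$, we conclude that there are $p'$ subspaces of dimension $k$ with the following property: for every $U$, one of them contains a unit vector $y$ with $|Uy|\le2\varepsilon$.

Add to them four mutually orthogonal $k$-dimensional subspaces which span $\R^{4k}$, and the lines through a $\frac12$-net of the unit sphere of $\R^{n'}$. The total number is at most $p'+4+\sqrt p\le p$. If $H$ satisfies \eqref{dist} on this family, the added subspaces give $\|H\|\le\sqrt8D\le3D$. Write $H=BU$ with $U$ as above and $\|B\|=\|H\|$. For the corresponding vector $y$ we get $1\le|Hy|\le6D\varepsilon$. Hence $D\ge c\sqrt{mn}/(ud)$, which is the claim. \qed

\begin{remark}
Two gaps remain in Theorem \ref{main}. For $k\ge2$ and $3\le d<\ln\Lambda$ we do not know whether any power of $\ln\Lambda$ is needed in part 1. When $m/d$ is large and the hypotheses of part 3 fail, the theorem does not determine the dependence on $m/d$.
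\end{remark}

\section{Appendix}

\textbf{Proof of Proposition \ref{gauss}:}\\
1. The density of $g$ is at most $(m/2\pi)^{m/2}$, and the ball of radius $u$ has volume at most $(2\pi e/m)^{m/2}u^m$.\\
2. By \cite[Theorem II.13]{ds}, $Pr(\|G|_{W_l}\|>2+s)\le e^{-ms^2/2}$ for $s>0$. Hence
\[
 Pr\Big(\|G\|_*>2+\sqrt{2(\ln p)/m}+s\Big)\le e^{-ms^2/2},
\]
and we integrate this tail.\\
3. For $k=1$ this follows from part 1. For $k\ge2$, the estimate of Chen and Dongarra \cite{cd}, in the form given in \cite[Proposition A.3]{hmt}, is
\[
 Pr(s_k(X)\le s)\le\frac1{\sqrt{2\pi d}}\Big(\frac{e\sqrt m\,s}{d}\Big)^d\qquad(s>0).
\]
4. Extend $X$ to a standard Gaussian $m\times m$ matrix $X'$. By Szarek \cite{szarek}, or by \cite[Theorem 1.6]{wei}, there is a universal $C_0\ge1$ such that $s_{m+1-d}(X')\le C_0d/\sqrt m$ with probability at least $\frac12$, for all $1\le d\le m$. Since $s_k(X)\le s_k(X')$, this proves the case $u=1$.

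The joint density of $s_1>\cdots>s_k>0$ is proportional to
\[
 \prod_is_i^{\,d-1}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2).
\]
Replacing $s_k$ by $us_k$ maps the region $\{s_k\le a\}$ injectively into $\{s_k\le ua\}$. This map has Jacobian $u$, and it multiplies the density by at least $u^{d-1}$. Therefore $Pr(s_k\le ua)\ge u^d\,Pr(s_k\le a)$, and the general case follows. \qed

\end{document}
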